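# Local Optima in Kernel Dimensionality Reduction: A Maximum Principle and a Characterization of the Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the effective subspace of a regression can be found by local search. Kernel dimensionality reduction (KDR) and the maximization of mutual information identify this subspace as a global optimum, whatever the distribution of the explanatory variable $X$. We show that their local optima depend on that distribution in a rigid way. If $X$ has a multivariate Student distribution, the conditional covariance operator is a superharmonic function of the subspace. There are then no spurious local optima, for any response and in any dimension. In the opposite direction, we prove that the Gaussian is the only sub-Gaussian distribution with a semiconvex log-density for which the mutual information has this property. The same characterization holds for the KDR contrasts under a two-sided tail bound. Thus the favorable behavior of Gaussian data is destroyed by arbitrarily small light-tailed perturbations, yet it holds exactly for a heavy-tailed family. We also show that annealing the kernel scale cannot, in general, remove spurious optima.

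## 1. Introduction

A method of dimensionality reduction for supervised learning has two tasks. It must single out, among all linear projections of an explanatory variable $X$, those that retain its relationship with a response $Y$. It must also provide a way of finding them. Assumptions that are unnecessary for the first task may still be needed for the second.

Sliced inverse regression (Li, 1991) reduces the search to an eigenvalue problem, at the price of an ellipticity assumption on $X$. Kernel dimensionality reduction (KDR, Fukumizu et al., 2003) removes this assumption by minimizing a conditional covariance operator, as a surrogate for maximizing mutual information. Its consistency theory concerns the global minimizer (Fukumizu et al., 2009). The algorithm, however, is gradient descent on a nonconvex function, with annealing of the kernel scale. In this paper we ask for which distributions of $X$ every local optimum is correct, whatever the conditional distribution of $Y$ may be.

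The closest earlier result is due to Bietti et al. (2023). For Gaussian $X$ and squared loss, they showed that the subspace objective has no spurious local optima when the link function is fitted nonparametrically. Their analysis rests on Hermite expansions. Beyond the Gaussian, Wu (2022) and Zweig et al. (2023) studied a single index with a known link. They found spurious optima on the sphere, caused by the oscillation of Gegenbauer polynomials, and obtained positive results under conditions on the link and the distribution. Ruan et al. (2021) studied stationary points in kernel variable selection, and Pautrel and Portier (2026) studied Riemannian optimization of a related criterion. We know of no earlier non-Gaussian distribution for which spurious optima have been excluded for all regressions, and of no general converse.

We provide both. The positive result is a maximum principle for Student distributions. It starts from Pearson's differential equation for the Student density, and generalizes the classical fact that the Cauchy density is harmonic in its location and scale. The converse uses a remote part of the distribution as a probe, which sweeps across the bulk as the projection turns through a small angle. The absence of spurious optima then forces certain projections of $X$ to be independent, and the Darmois–Skitovich theorem applies.

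Section 2 defines the contrast functions. Section 3 presents the maximum principle, and Section 4 the converse. Section 5 treats annealing and finite samples, and Section 6 concludes. Formal statements and proofs are given in the Appendix, where Theorems 3 and 8 are the main results.

## 2. Contrast functions for dimensionality reduction

Let $X$ have a density $p$ on $\mathbb R^m$, $m\ge2$, and let $Y$ take values in a standard Borel space. We call the distribution of $X$ the *design*. A subspace $B$, with orthogonal projection $\Pi_B$, is *effective* if $Y\perp\!\!\!\perp X\mid\Pi_BX$. We write $S$ for an effective subspace of dimension $r$, and search over the Grassmann manifold of subspaces of dimension $q$.

Fix a bounded measurable kernel on the response space, with separable reproducing kernel Hilbert space $\mathcal H$. We assume that it is probability-determining, that is, expectations of functions in $\mathcal H$ determine the distribution. The conditional covariance operator $\Sigma_B$ is given by

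$$\langle h,\Sigma_Bh\rangle_{\mathcal H}=E\big[\mathrm{Var}[h(Y)\mid\Pi_BX]\big].\tag{1}$$

This is the population operator of KDR, with no regularization on the explanatory side. We consider three contrasts:

$$L_{\rm tr}(B)=\mathrm{Tr}\,\Sigma_B,\qquad L_{\det}(B)=\log\det(I+\Sigma_B/\varepsilon),\qquad L_{\rm MI}(B)=I(Y,X)-I(Y,\Pi_BX).\tag{2}$$

Here $\varepsilon>0$ is fixed, and $I(Y,X)<\infty$ is assumed whenever $L_{\rm MI}$ is used. The letter $L$ denotes any of the three.

Each contrast satisfies a strict *data processing inequality*. Conditioning on a larger $\sigma$-field cannot increase it, and leaves it unchanged only if the conditional distribution of $Y$ is unchanged. This follows from the decomposition of conditional variance and the chain rule for mutual information. For $q\ge r$, the global minimizers are therefore exactly the effective subspaces. An invertible affine change of $X$ transports each contrast by a diffeomorphism, so we may choose affine coordinates freely.

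A *trap* is a compact set $\mathcal N$ of $q$-dimensional subspaces, none of them effective, such that

$$\inf_{\mathcal N}L<\inf_{\partial\mathcal N}L.\tag{3}$$

The difference of the two sides is its *depth*. For finite-valued $Y$ the contrasts are continuous, because rotations act continuously on $L^1(\mathbb R^m)$. A trap then contains a spurious local minimizer, and it survives small uniform perturbations of $L$.

## 3. A maximum principle for the conditional covariance operator

In this section $X$ is either standard Gaussian or spherical Student, the latter with density

$$p(x)\propto(1+|x|^2)^{-(\nu+m)/2},\qquad\nu>0.\tag{4}$$

The conclusions about local optima extend to all affine images of these distributions.

### 3.1 Coordinates for a subspace

Suppose that $B$ neither contains $S$ nor is contained in it. Let $Z$ be the orthonormal coordinates of $X$ on $B\cap S$, and let $U\in\mathbb R^{r_1}$ be those on the orthogonal complement of $B\cap S$ in $S$. The orthogonal complement of $B\cap S$ in $B$ projects injectively into $S^\perp$. Let $V\in\mathbb R^{q_1}$ be the orthonormal coordinates of $X$ on its image. Observing $\Pi_BX$ is then equivalent to observing $(Z,W_A)$, where

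$$W_A=AU+V\tag{5}$$

for a $q_1\times r_1$ matrix $A$. Varying $A$ gives a continuous family of $q$-dimensional subspaces through $B$. We write $\Sigma(A)$ and $L(A)$ for the operator and the contrast on this family.

### 3.2 Superharmonicity and local optima

For the Student design, put $s=(\nu+r+q_1)/2$ and define the elliptic operator

$$\mathcal L=\sum_{i,j,l}(I+A^TA)_{jl}\frac{\partial^2}{\partial A_{ij}\partial A_{il}}+2s\sum_{i,j}A_{ij}\frac{\partial}{\partial A_{ij}}.\tag{6}$$

It depends on neither the kernel nor the conditional distribution of $Y$. Proposition 2 shows that

$$\mathcal L\,\Sigma(A)\le O\qquad\text{and}\qquad\mathcal L\,L(A)\le0,\tag{7}$$

where the first inequality is in the order of self-adjoint operators. The strong maximum principle then leads to Theorem 3: for Gaussian and Student designs, and for every $q\ge r$,

$$B\text{ is a local minimizer of }L\iff B\text{ is effective}.\tag{8}$$

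No smoothness of the regression is required.

For a single index, the Student design behaves better than the Gaussian. With Gaussian $X$, the contrast can be flat to arbitrarily high order at directions orthogonal to $S$, which slows gradient methods (Ben Arous et al., 2021). With Student $X$, Corollary 4 shows that the curvature there never vanishes. Population gradient flow from a random start then needs time $O(\log m)$ for every regression. Cornacchia et al. (2025) found a related removal of flatness under random shifts of the design.

## 4. Local optima for light-tailed designs

We now consider positive densities that are sub-Gaussian and have a semiconvex logarithm:

$$E\,e^{c|X|^2}<\infty\ \text{ for some }c>0,\qquad\log p(x)+\Lambda|x|^2\ \text{ is convex for some }\Lambda>0.\tag{9}$$

This class contains every sub-Gaussian density for which $\nabla\log p$ is Lipschitz. It also contains every sub-Gaussian distribution after the addition of arbitrarily small Gaussian noise. Theorems 3 and 8 show that, within this class and with $q=r$,

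$$L_{\rm MI}\text{ has no trap for any regression}\iff X\text{ is Gaussian}.\tag{10}$$

The same equivalence holds for $L_{\rm tr}$ and $L_{\det}$ if, in some affine coordinates,

$$c\,e^{-3|x|^2}\le p(x)\le C\,e^{-2|x|^2}.\tag{11}$$

Only the ratio $3/2$ of the exponents matters. Eqs. (9) and (11) hold for every finite Gaussian mixture with a common covariance. They also hold for every density $e^{-|x|^2/2+g(x)}$ with $\sup_x\|\nabla^2g(x)\|<1/5$. Thus *every* non-Gaussian density in a whole neighborhood of the Gaussian admits a regression for which KDR has a trap.

The responses that we construct are finite-valued, with smooth class probabilities. In general they have $r=m-1$. For elliptical designs and designs with independent components, a single index suffices.

Bounded designs do not satisfy Eq. (9). Proposition 9 uses a different argument to produce a single-index trap for the uniform distribution on any centrally symmetric convex body. This includes the cube, the design of Data C in Fukumizu et al. (2003).

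## 5. Extension to annealing and finite samples

Annealing is motivated by the expectation that a wider kernel produces fewer local optima. Proposition 10 shows that this can fail completely. On the uniform ball there are binary regressions whose regularized population contrasts have the same local minimizers for all kernel scales and regularization constants. The probability that annealed descent finds the effective subspace can be made arbitrarily small.

Our results also transfer to any sample contrast $\hat L$ with $\sup_B|\hat L-L|\le\delta$. Fukumizu et al. (2009) give conditions under which $\delta\to0$ for the trace. If $L$ is continuous and Eq. (8) holds, every trap of $\hat L$ has depth at most $2\delta$. Conversely, each trap of Section 4 loses at most $2\delta$ of its depth, so that more data do not remove it.

## 6. Conclusion

KDR needs no assumption on the design to identify the effective subspace, but a guarantee for local search over all regressions needs a strong one. Within the classes of Section 4 the required assumption is Gaussianity, which is more restrictive than the ellipticity used by sliced inverse regression. Some tail condition is necessary in this characterization, since every Student design satisfies a maximum principle.

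Several questions remain open. We have not classified designs with tails heavier than Gaussian. We do not know whether Eq. (11) can be dropped for the kernel contrasts, or whether a single index always suffices in Theorem 8. Finally, our traps are constructed for worst-case regressions, and we give no lower bound on their depth.

## Appendix A. Local optima of the contrast functions

Throughout, $c$ and $C$ denote positive constants that may change between occurrences.

### A.1 Gaussian and Student designs

We use the notation of Section 3.

**Lemma 1** *If $Y\perp\!\!\!\perp W_A\mid Z$ for all $A$ in a nonempty open set, then $B\cap S$ is effective.*

**Proof** For a bounded measurable function $t$, put

$$f(z,u)=E[t(Y)\mid z,u]-E[t(Y)\mid z],\qquad\chi(z,u)=E[e^{iV_1}\mid z,u].$$

Let $\theta^T$ be the first row of $A$. For almost every $z$, the hypothesis gives

$$E\big[f(z,U)\chi(z,U)e^{i\theta^TU}\mid Z=z\big]=0$$

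on a countable dense subset of an open set of $\theta$, and hence on the whole open set.

The left side is real analytic in $\theta$. In the Gaussian case this follows from the tails of $U$. In the Student case, $V_1$ is conditionally $(1+|z|^2+|u|^2)^{1/2}$ times a fixed Student variable, so $\chi$ decays exponentially in $|u|$. The left side therefore vanishes identically.

In both cases $V_1$ is conditionally a scale mixture of centered Gaussians, so $\chi>0$. Uniqueness of the Fourier transform gives $f=0$. Thus $Y\perp\!\!\!\perp U\mid Z$, and the claim follows because $S$ is effective. ■

**Proposition 2** *For the Student design, $\Sigma(A)$ and $L(A)$ are twice continuously differentiable and satisfy Eq. (7). If $\mathcal LL(A_0)=0$, then $Y\perp\!\!\!\perp W_{A_0}\mid Z$. If in addition $r=q=1$, then $Y\perp\!\!\!\perp W_A$ for every $A$.*

**Proof** Fix $z$. The conditional density of $V$ is

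$$K(v\mid z,u)\propto Q^{-s},\qquad Q=1+|z|^2+|u|^2+|v|^2.$$

It satisfies $Q\,\partial_{v_i}K+2sv_iK=0$. Differentiating once more, we obtain

$$Q\,\partial_{v_i}^2K+(2s+2)v_i\partial_{v_i}K+2sK=0.\tag{12}$$

Form the $q_1\times(r_1+1)$ matrix $M=(A,w)$ and the column vector $\bar u=(-u,1)$. For $v=w-Au$ we have

$$v=M\bar u,\qquad Q=\bar u^TR\,\bar u,\qquad R=\mathrm{diag}(I_{r_1},1+|z|^2)+M^TM.$$

Write $\partial_{ij}=\partial/\partial M_{ij}$. Since $\partial_{ij}K=\bar u_j\partial_{v_i}K$, Eq. (12) shows that $K(w-Au\mid z,u)$ is annihilated by

$$\mathcal M=\sum_i\Big(\sum_{j,l}R_{jl}\partial_{ij}\partial_{il}+(2s+2)\sum_jM_{ij}\partial_{ij}+2s\Big).\tag{13}$$

The coefficients of $\mathcal M$ do not involve $u$.

Because $|\bar u|^2\le Q$ and $|v|^2\le Q$, a complex perturbation $\Delta$ of $M$ changes $Q$ by at most $(2\|\Delta\|+\|\Delta\|^2)Q$. Hence $K$ is holomorphic in $M$ on a ball of fixed radius, and its modulus varies there by a bounded factor. Cauchy's estimates bound each derivative in $M$ by a constant times $K$, uniformly in $z$, $u$ and $M$.

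For an integrable function $f$, define

$$N(M)=E[f(U)K(w-AU\mid z,U)\mid Z=z].$$

Let $D$ be the same expression with $f=1$, and put $g=N/D$. Thus $D$ is the conditional density of $W_A$, and $g=E[f(U)\mid Z=z,W_A=w]$. The functions $N$ and $D$ are real analytic, and $\mathcal MN=\mathcal MD=0$.

Take either $\Psi(x)=x^2$ with $f$ bounded, or $\Psi(x)=x\log x$ with $f\ge0$ nonzero and $\Psi(f)$ integrable. The function $H=D\,\Psi(N/D)$ is homogeneous of degree one in $(N,D)$. The chain rule and Euler's identity give

$$\mathcal MH=D\,\Psi''(g)\,\Gamma(g),\qquad\Gamma(g)=\sum_{i,j,l}R_{jl}\,\partial_{ij}g\,\partial_{il}g\ \ge\ |\nabla_Mg|^2.\tag{14}$$

The derivatives of $H$ are bounded by $CD$ in the first case and by $C(|H|+N)$ in the second. These bounds are integrable in $w$, and vary by bounded factors locally in $A$. Hence $F(A)=\int H\,dw$ may be differentiated twice under the integral.

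Multiply Eq. (14) by $\chi(w/T)$, where $\chi$ is now a smooth, compactly supported, radially nonincreasing function equal to one near the origin. Integrate by parts in $w$. The resulting coefficients of $H$ and of its $A$-derivatives are bounded uniformly in $T\ge1$, so we may let $T\to\infty$. For each $i$, the terms of Eq. (13) contribute as follows.

- The second derivatives in $A$ give $\sum_{j,l}(I+A^TA)_{jl}\partial_{ij}\partial_{il}F$.
- The mixed derivatives have coefficients $2(A^Tw)_j$, and give $-2\sum_jA_{ij}\partial_{ij}F$.
- The second derivative in $w_i$ has coefficient $1+|z|^2+|w|^2$, and gives $2F$.
- The remaining terms give $(2s+2)\big(\sum_jA_{ij}\partial_{ij}F-F\big)+2sF$.

The multiples of $F$ cancel. Using monotone convergence on the right side, we obtain

$$\mathcal LF(A)=\int D\,\Psi''(g)\,\Gamma(g)\,dw\ \ge0.\tag{15}$$

The uniform derivative bounds allow us to average this identity over $z$.

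Apply Eq. (15) with $\Psi(x)=x^2$ and $f=E[h(Y)\mid z,\cdot\,]$ for $h\in\mathcal H$. The average of $F$ is $E[h(Y)^2]-\langle h,\Sigma(A)h\rangle$, so $\mathcal L\Sigma\le O$. The same derivative bounds, applied to the bounded $\mathcal H$-valued feature map, show that $\Sigma(A)$ is $C^2$ in trace norm. This proves Eq. (7) for $L_{\rm tr}$. Concavity of the log-determinant gives

$$\mathcal LL_{\det}\le\mathrm{Tr}\big[(\varepsilon I+\Sigma)^{-1}\mathcal L\Sigma\big]\le(\varepsilon+\|\Sigma\|)^{-1}\mathcal LL_{\rm tr}.$$

For $L_{\rm MI}$, take $\Psi(x)=x\log x$ and $f=(dP_{Y|z,u}/dP_Y)(y)$, and average over $P_Y\otimes P_Z$. The required integrability follows from $I(Y,X)<\infty$.

Suppose $\mathcal LL(A_0)=0$. Then $\nabla_Mg(A_0,w)=0$ for all $w$ and almost every $z$. This holds for every $h$ in an orthonormal basis, or for almost every $y$, according to the contrast. Hence $Y\perp\!\!\!\perp W_{A_0}\mid Z$.

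If $r=q=1$, there is no $Z$, and $M$ ranges over a plane. Let $g_0$ be the value of $g$ on the line $A=A_0$. The analytic function $N-g_0D$ vanishes on this line together with its gradient. It is annihilated by $\mathcal M$, in which $\partial_A^2$ has coefficient $1+A^2$. By induction all its derivatives vanish on the line, so $g\equiv g_0$. ■

We use Hopf's strong maximum principle in the following form (Gilbarg and Trudinger, 2001, Theorem 3.5). Let $\mathcal L$ be uniformly elliptic on a ball, with bounded coefficients and no zeroth-order term. A $C^2$ function $F$ with $\mathcal LF\le0$ that attains its minimum in the interior is constant.

**Theorem 3** *Let $X$ be an invertible affine image of a standard Gaussian or spherical Student vector, and let $S$ be effective. For each contrast in Eq. (2) and each $q$, every local minimizer is either effective or contained in $S$. In particular, if $q\ge\dim S$, every local minimizer is effective and is a global minimizer.*

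**Proof** We may take $X$ spherical. Let $B$ be a local minimizer that neither contains $S$ nor is contained in it, and let $A_0$ be its coordinate in Eq. (5). By Lemma 1, it suffices to show that $Y\perp\!\!\!\perp W_A\mid Z$ for $A$ near $A_0$, since a subspace containing an effective subspace is effective.

In the Student case, Eq. (7) and Hopf's principle show that $L$ is constant near $A_0$. Hence $\mathcal LL=0$ there, and Proposition 2 applies.

In the Gaussian case, let $t>1$ and let $V'$ be an independent copy of $V$. The variable

$$W'=t^{-1}W_{tA_0}+(1-t^{-2})^{1/2}V'$$

has the same joint distribution with $(Y,Z)$ as $W_{A_0}$. Thus $L(tA_0)\le L(A_0)$, with equality for $t$ near one by local minimality. By strict data processing, the conditional distribution of $Y$ given $(Z,W_{tA_0})$ is also a function of $(Z,W')$. The pair $(W_{tA_0},W')$ has a positive conditional density given $Z$, so this function depends on $Z$ alone.

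It follows that $L(A_0)$ equals the contrast for conditioning on $Z$, which is an upper bound for every $L(A)$. Local minimality forces equality for all nearby $A$, and strict data processing gives the required independence. ■

**Corollary 4** *Let $X$ have the density in Eq. (4), and let $r=q=1$. Fix $\nu$ and a conditional distribution of $Y$ given $U$ under which $Y$ and $U$ are dependent. Then $L''(0)<0$. For each fixed $\delta>0$, gradient flow of $L$ on the unit sphere, started uniformly, comes within angle $\delta$ of $S$ in time $O_P(\log m)$.*

**Proof** The function $L(A)$ is even and does not depend on $m$. Proposition 2 and Lemma 1 give

$$\big((1+A^2)^sL'(A)\big)'=(1+A^2)^{s-1}\mathcal LL(A)<0$$

for every $A$. Hence $L''(0)<0$, and $-L'(A)\ge cA$ on each bounded interval $[0,A_1]$. The angle $\vartheta=\arctan|A|$ from $S^\perp$ therefore satisfies $\dot\vartheta\ge c\vartheta$ while $\vartheta\le\pi/2-\delta$. Its initial value is of order $m^{-1/2}$ in probability. ■

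### A.2 Light-tailed designs

Let $f_1,\dots,f_J$ be bounded nonnegative functions of $\Pi_SX$. For $\Psi(x)=x\log x$ or $\Psi(x)=x^2$, define

$$G(B)=\sum_{j=1}^JE\,\Psi\big(E[f_j\mid\Pi_BX]\big).\tag{16}$$

The first lemma reduces the construction of traps to the study of $G$. The labels $0,\dots,J$ carry any probability-determining kernel.

**Lemma 5** *If $\Psi(x)=x\log x$, then $-G$ is a uniform limit of positive multiples of contrasts $L_{\rm MI}$, up to additive constants. If $\Psi(x)=x^2$, this holds for each contrast in Eq. (2). The responses take $J+1$ values, their class probabilities are affine in $(f_1,\dots,f_J)$, and $B$ is effective exactly when every $f_j$ is a function of $\Pi_BX$.*

**Proof** In the first case, set $P(Y=j\mid X)=\eta f_j$ for $j\ge1$, and give the remaining mass to the label $0$. That label contributes $O(\eta^2)$ to the mutual information. Hence $L_{\rm MI}=\text{const}-\eta G+O(\eta^2)$, uniformly in $B$.

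In the second case, let $\pi$ be uniform on the labels, and set

$$P(Y=\cdot\mid X)=\pi+\eta\sum_j(f_j-Ef_j)e_j,$$

where the $e_j$ form a basis of the vectors with sum zero. A Taylor expansion gives

$$L(B)=\text{const}-E\big\|P(Y=\cdot\mid\Pi_BX)-\pi\big\|_*^2+O(\eta^3).$$

Writing $\mu(e)\in\mathcal H$ for the kernel embedding of $e$, the form $\|e\|_*^2$ is, for the three contrasts respectively,

$$\|\mu(e)\|^2,\qquad\langle\mu(e),(\varepsilon I+\Sigma_{\{0\}})^{-1}\mu(e)\rangle,\qquad\tfrac12\sum_ye(y)^2/\pi(y).$$

Each is positive definite on vectors with sum zero, and does not depend on $\eta$. Choosing the $e_j$ orthonormal gives $L=\text{const}-\eta^2G+O(\eta^3)$. ■

We next work in the plane, with a density satisfying Eq. (9). In any dimension, such a density obeys

$$c\,e^{-\beta|x|^2}\le p(x)\le C\,e^{-\alpha|x|^2}\tag{17}$$

for some $0<\alpha\le\beta$. The lower bound comes from a supporting hyperplane of the convex function in Eq. (9). For the upper bound, convexity gives $2p(x)\le e^{\Lambda|y|^2}\{p(x+y)+p(x-y)\}$, and hence $p(x)\le C\,P(|X-x|\le1)$.

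We treat two cases together:

- $\Psi(x)=x\log x$, with $\gamma=\alpha/2$ and $\kappa\in(0,1]$ sufficiently small;
- $\Psi(x)=x^2$ under Eq. (11), with $\alpha=2$, $\beta=3$, $\gamma=8/5$ and $\kappa=1$.

In both cases,

$$\gamma<\alpha,\qquad(1+\kappa)\gamma>\kappa\beta,\qquad\frac{\gamma^2\rho^2}{\alpha^2}<\frac12,\quad\text{where }\rho^2=\frac{\beta-\alpha}{\beta-\gamma}<1.\tag{18}$$

Let $\mathcal F$ be the class of bounded, smooth, nonnegative functions on $\mathbb R$. We say that a planar design *has a peak* if there are a direction $a$ and finitely many functions $f_j(a^TX)$, with $f_j\in\mathcal F$, such that

$$G(b_2)>\max\{G(b_1),G(b_3)\}\tag{19}$$

for directions $b_1,b_2,b_3$ lying in this order on an arc of the projective line that avoids $a$.

**Lemma 6** *Suppose the design has no peak. Let $a_k\to a$ and $b_k\to b$ be unit vectors with $a\ne\pm b$. Let $d_k\to0$, with $d_k$ and $b_k$ linearly independent, and put $b_k(\tau)=b_k+\tau d_k$. For $j=1,\dots,J$, let $P_{kj}$ be a probability distribution with density $h_{kj}(a_k^Tx)p(x)$, where $h_{kj}\in\mathcal F$. Assume that, for every $\tau$, the distribution of $b_k(\tau)^TX$ under $P_{kj}$*

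*(i) converges weakly to that of $\omega_j+\lambda_j\tau$, for a random variable $\omega_j$ and a constant $\lambda_j$;*

*(ii) has a density at most $C_{\tau,\gamma'}e^{-\gamma'w^2}$ for all large $k$, for each $\gamma'<\gamma$.*

*Put $Tf(w)=E[f(a^TX)\mid b^TX=w]$. Then, for every bounded smooth $f$ and all real $c_j$, the function*

$$\Phi(\tau)=\sum_jc_j\,E\big[Tf(\omega_j+\lambda_j\tau)\big]$$

*is monotone.*

**Proof** Otherwise, after changing the signs of all $c_j$ if necessary, there are $\tau_1<\tau_2<\tau_3$ with $\Phi(\tau_2)>\max\{\Phi(\tau_1),\Phi(\tau_3)\}$. In Eq. (16), use the functions $1+\delta c_jf+\eta h_{kj}$ of $a_k^TX$, where $\eta>0$, and $\delta>0$ is so small that $1+\delta c_jf\ge1/2$.

Their conditional expectations given $b_k(\tau)^TX=w$ have the form $g_{kj}(w)+\eta R_{kj}(w)$. Here $R_{kj}$ is the ratio of the densities of this projection under $P_{kj}$ and under $p$. By Eq. (17) and dominated convergence, $g_{kj}\to1+\delta c_jTf$ boundedly and locally uniformly. By (ii), Eq. (17) and $(1+\kappa)\gamma>\kappa\beta$, the moments $E R_{kj}^{1+\kappa}$ under $p$ are bounded.

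For $g\ge1/2$ and $x\ge0$ we have

$$0\le\Psi(g+x)-\Psi(g)-x\Psi'(g)\le Cx^{1+\kappa}.$$

Indeed, the middle expression equals $x^2$ in the quadratic case, and is at most $x\log(1+2x)$ in the other. Using (i), and expanding $\Psi'$ around one, we obtain for $\tau=\tau_1,\tau_2,\tau_3$

$$G(b_k(\tau))=\text{const}+\eta\delta\,\Psi''(1)\Phi(\tau)+O(\eta\delta^2+\eta^{1+\kappa})+o(1)$$

as $k\to\infty$, with a constant that does not depend on $\tau$. Choosing $\delta$ small, then $\eta$ small, and then $k$ large produces a peak. ■

We use two classical theorems. Wiener's theorem states that convolution with an integrable function whose Fourier transform has no real zero is injective on $L^\infty(\mathbb R)$ (Rudin, 1991, Chapter 9). The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, and all their coefficients are nonzero, then the variables are Gaussian (Kagan et al., 1973, Theorem 3.1.1).

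**Proposition 7** *In either of the two cases, a planar design without a peak is Gaussian.*

**Proof** *Step 1: construction of a probe.* Fix a unit vector $e$. Let $x_k$ maximize $\log p(x)+\gamma|x|^2+2k\,e^Tx$, and put $\zeta_k=ke+\gamma x_k$. By Eq. (17), the maximum exists and is at least $k^2/(\beta-\gamma)-C$. The upper bound in Eq. (17) then gives

$$|(\alpha-\gamma)x_k-ke|^2\le\rho^2k^2+C.\tag{20}$$

Thus $|x_k|$ and $|\zeta_k|$ are of exact order $k$, and $e^Tx_k>0$ for large $k$.

Let $b_k$ be a unit vector orthogonal to $x_k$, and let $d_k=x_k/|x_k|^2$. Along a subsequence, $b_k\to b$ and $\zeta_k/|\zeta_k|\to a$. Since $\zeta_k^Tx_k\ge\gamma|x_k|^2$, we have $a\ne\pm b$. Moreover,

$$(\alpha-\gamma)\zeta_k=\alpha ke+\gamma\big((\alpha-\gamma)x_k-ke\big).$$

By Eqs. (18) and (20), the angle between $a$ and $e$ is at most $\arcsin(\gamma\rho/\alpha)<\pi/4$.

Put $\ell_k(x)=\log p(x)+2\zeta_k^Tx$. Then

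$$-\Lambda|x-x_k|^2\le\ell_k(x)-\ell_k(x_k)\le-\gamma|x-x_k|^2.\tag{21}$$

The upper bound restates the maximality of $x_k$. It forces every subgradient at $x_k$ of the convex function $\ell_k(x)+\Lambda|x-x_k|^2$ to vanish, which gives the lower bound. Hence the probability density proportional to $e^{\ell_k}$ is at most $Ce^{-\gamma|x-x_k|^2}$. Under this density, $X-x_k$ converges in distribution along a further subsequence. Let $\omega_0$ be the projection of the limit on $b$.

The function $z\mapsto Ee^{z\omega_0}$ is entire and has at most countably many zeros. Choose a real $t$ such that none has real part $t$, and reweight $p$ by $\exp\{(2\zeta_k+tb_k)^Tx\}$. This weight is a function of $a_k^Tx$ for unit vectors $a_k\to a$. Multiplying it by a smooth cutoff that retains a fraction $1-o(1)$ of the mass, and normalizing, we obtain $h_k\in\mathcal F$.

Since $b_k(\tau)^TX=b_k(\tau)^T(X-x_k)+\tau$, Eq. (21) gives the hypotheses of Lemma 6 with $J=1$ and $\lambda_1=1$. The limit $\omega$ is the exponential tilt of $\omega_0$ by $t$. It has a density, and its characteristic function has no real zero.

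*Step 2: the range of $T$ has dimension at most two.* By Lemma 6, the functions $\tau\mapsto E[Tf(\omega+\tau)]$ form a vector space of monotone functions. Such a space has dimension at most two. Indeed, three linearly independent members would remain independent on some compact interval. A nontrivial combination of them would vanish at both endpoints, and hence on the whole interval. By Wiener's theorem, the range of $T$ also has dimension at most two.

*Step 3: the range of $T$ consists of constants.* Write $U=a^TX$ and $W=b^TX$, and let $p_W$ be the density of $W$. Suppose the range is spanned by $1$ and a bounded continuous function $\psi$, with $E\psi(W)=0$ and $E\psi(W)^2=1$. Then $Tf=Ef(U)+\psi\,E[f(U)\psi(W)]$, so

$$p(w\mid u)=p_W(w)\{1+\varphi(u)\psi(w)\},\qquad\varphi(u)=E[\psi(W)\mid U=u].\tag{22}$$

In particular, $p(w\mid u)\le Cp_W(w)$.

The function $E\psi(\omega+\tau)$ is bounded, monotone and nonconstant, so it has distinct limits $\psi_\pm$ as $\tau\to\pm\infty$. Convolution of a bounded function with a probability distribution changes its average over $[0,n]$ or $[-n,0]$ by $o(1)$ as $n\to\infty$. Hence every monotone convolution of $\psi$ with a probability distribution has the same limits $\psi_\pm$.

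Now apply Lemma 6 with $a_k=a$, $b_k=b$ and $d_k=a/k$. For $\lambda\in(0,1]$, use a normalized smooth weight supported on $\{\lambda k\le U\le\lambda k+1\}$. We have $b_k(\tau)^TX=W+\tau U/k$. By Eq. (22), hypotheses (i) and (ii) hold along a subsequence, with limit $\omega_\lambda+\lambda\tau$, where $\omega_\lambda$ has density at most $Cp_W$. We fix the subsequence for $\lambda=1$ first, and refine it separately for each other $\lambda$.

Put $\Phi_\lambda(\tau)=E\psi(\omega_\lambda+\lambda\tau)$. Lemma 6 shows that $\Phi_1$, $\Phi_\lambda$ and $\Phi_1-\Phi_\lambda$ are all monotone. The last tends to zero at both ends, so $\Phi_1=\Phi_\lambda$. Therefore

$$|\Phi_1(\tau)-\Phi_1(0)|\le C\int|\psi(w+\lambda\tau)-\psi(w)|\,p_W(w)\,dw\to0\qquad(\lambda\to0).$$

Thus $\Phi_1$ is constant, contradicting $\psi_+\ne\psi_-$. We conclude that $a^TX$ and $b^TX$ are independent.

*Step 4: Gaussianity.* Steps 1–3 give one independent pair $U=a^TX$, $W=b^TX$. Repeat them with a vector $e$ whose angle with each of the lines $\mathbb Ra$ and $\mathbb Rb$ is at least $\pi/4$. This gives a second independent pair $s_1U+s_2W$, $t_1U+t_2W$, with $s_1s_2\ne0$ and $(t_1,t_2)\ne0$. Its covariance vanishes, which forces $t_1t_2\ne0$. By the Darmois–Skitovich theorem, $U$ and $W$ are Gaussian, and hence so is $X$. ■

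**Theorem 8** *Let $X$ be non-Gaussian and satisfy Eq. (9). Then there is a finite-valued response, with smooth class probabilities and an effective subspace of dimension $r=m-1$, for which $L_{\rm MI}$ has a trap with $q=r$. If Eq. (11) holds in some affine coordinates, the same is true of each of $L_{\rm tr}$ and $L_{\det}$. If $X$ is elliptical, or is an affine image of a vector with independent components, we may take $r=1$.*

**Proof** Suppose $\log p$ were a quadratic polynomial on every plane through the origin. The odd part of $\log p-\log p(0)$ would be additive, and the even part would satisfy the parallelogram law. By continuity, $X$ would be Gaussian.

We can therefore choose orthonormal coordinates $X=(Z,X')$, with $X'\in\mathbb R^2$, such that $X'$ given $Z=0$ is not Gaussian. This conditional density inherits Eqs. (9) and (17). By Proposition 7 it has a peak, with some $a$, $f_j$ and $b_1,b_2,b_3$. If $m=2$, Lemma 5 completes the proof.

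For $m>2$, let $S$ be spanned by $a$ and the $Z$-directions. Let $\mathcal C$ be the circle of hyperplanes containing the $Z$-directions. In Eq. (16), use the functions $\chi(Z)f_j(a^TX')$, where $\chi\ge0$ is a smooth bump near zero. On $\mathcal C$, the resulting $G$ is an integral of the planar functions for $X'$ given $Z=z$, plus a constant. The weight is $\chi^2$ in the quadratic case and $\chi$ in the other. By continuity in $z$, Eq. (19) persists on $\mathcal C$ if the bump is narrow enough.

Let $\mathcal N$ be a compact tube around the arc from $b_1$ to $b_3$. Choose it to meet $\mathcal C$ in exactly this arc, and to have $\partial\mathcal N\cap\mathcal C=\{b_1,b_3\}$. Add to the list the functions $n\,h(Z_i)$, $i=1,\dots,m-2$, where $h\in\mathcal F$ is strictly increasing. By Jensen's inequality, this changes $G$ by a constant minus $n\Delta(B)$ or $n^2\Delta(B)$, according to $\Psi$. Here $\Delta$ is continuous, nonnegative, and zero exactly on $\mathcal C$. By compactness, for large $n$ the value at $b_2$ exceeds the maximum over $\partial\mathcal N$.

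No member of $\mathcal N$ is effective. An effective hyperplane must lie in $\mathcal C$ and, since some $f_j$ is nonconstant, must contain $a$. Lemma 5 now gives a trap.

For the last assertion, note that marginals inherit Eqs. (9) and (17), since mixtures of log-convex functions are log-convex.

If $X$ is spherical, its planar marginals are non-Gaussian and have a peak. The corresponding single-index function $G$ on $\mathbb R^m$ depends only on $|a^Tb|$, for unit vectors $a$ and $b$. By Eq. (19), it is not nondecreasing in this quantity. Hence, for some $t<1$, its maximum over $\{|a^Tb|\le t\}$ exceeds its value on the boundary.

If $X$ has independent components, take a peak for a non-Gaussian pair of them. Let $\mathcal N$ consist of the lines spanned by $b+v$, where $b$ is a unit vector on the arc from $b_1$ to $b_3$, and $v$ lies in the closed unit ball of the other coordinates. Adding $v$ adds independent noise with a positive density when $v\ne0$. It therefore strictly decreases $G$, unless $G$ already has its least possible value. The maximum over $\mathcal N$ thus exceeds that over $\partial\mathcal N$. Lemma 5 applies in both cases. ■

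### A.3 Bounded designs and annealing

The log-concave densities on $\mathbb R$ with mean zero and variance one have a common exponential bound, and weak convergence among them implies convergence in $L^1$ (Cule and Samworth, 2010). They therefore form a compact subset of $L^2$, on which weak convergence and $L^2$ convergence agree. Each is positive near zero.

**Proposition 9** *Let $X$ be uniform on a convex body $\mathcal K=-\mathcal K$. For each contrast in Eq. (2), there is a binary response with $r=1$ for which the contrast has a trap with $q=1$.*

**Proof** Scale $\mathcal K$ so that a point $a\in\mathcal K$ of maximal norm has $|a|=1$. The cap $\mathcal D=\mathcal K\cap\{a^Tx\ge1-\delta\}$ has diameter $d\to0$ as $\delta\to0$, and contains a ball of radius $c\delta$. Let $\xi$ be uniform on $\mathcal D$, with mean $z$. In Eq. (16), take $\Psi(x)=x^2$ and the single function $(1_{\mathcal D}+1_{-\mathcal D})/P(X\in\mathcal D)$, which depends only on $a^TX$.

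Let $\mathcal N$ consist of the lines spanned by $b+ta$, with $|b|=1$, $b\perp z$ and $|t|\le4d$. It does not contain $\mathbb Ra$, and its boundary is given by $|t|=4d$. Write $k_{b,t}$ for the density of $(b+ta)^T\xi$, and $p_b$ for that of $b^TX$. The function $p_b(w)$ is positive and jointly continuous near $w=0$. Hence, uniformly on $\mathcal N$,

$$G(b+ta)=\frac{2+o(1)}{p_b(0)}\Big(\int k_{b,t}(w)^2dw+\int k_{b,t}(w)k_{b,t}(-w)\,dw\Big).$$

For $|t|=4d$ and small $\delta$, the second integral vanishes because the two supports are disjoint. For $t=0$, the density is log-concave with mean zero. By the compactness above, the second integral is then at least a fixed positive multiple of the first.

Finally, $b^T\xi$ has standard deviation at least $c\delta$, while $ta^T\xi$ varies by at most $4d\delta$. The same compactness gives $\|k_{b,t}\|_2=(1+o(1))\|k_{b,0}\|_2$. Thus $G(b)\ge(1+c)\,G(b\pm4da)$ for small $\delta$, and Lemma 5 applies. ■

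The last example uses the Gegenbauer oscillation noted by Wu (2022) and Zweig et al. (2023). The additional point is that no choice of kernel scale changes it.

**Proposition 10** *Let $X$ be uniform on the unit ball of $\mathbb R^m$. Let $P_k$, $k\ge1$, be the Gegenbauer polynomial of degree $k$ and index $m/2$, normalized by $P_k(1)=1$. For a unit vector $a$, let $Y$ be binary with $P(Y=1\mid X)=\frac12+\frac14P_k(a^TX)$. For all probability-determining kernels and all positive regularization constants, the regularized population trace and determinant contrasts at a unit vector $b$ are strictly decreasing functions of $P_k(a^Tb)^2$. Under any annealing schedule, gradient flow from a uniform start converges to $\pm a$ with a probability that tends to zero as $k\to\infty$.*

**Proof** The vector $X$ is the projection of a uniform point on the unit sphere in $\mathbb R^{m+2}$. The Funk–Hecke formula gives

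$$E[P_k(a^TX)\mid b^TX]=P_k(a^Tb)\,P_k(b^TX).$$

The covariance operators of $Y$ and of $b^TX$ do not depend on $b$. Their cross-covariance operator is $P_k(a^Tb)$ times a fixed nonzero operator. This proves the first assertion.

Along an annealed gradient flow, $P_k(a^Tb)^2$ is therefore nondecreasing, so the flow cannot cross a zero of $P_k$. Convergence to $\pm a$ requires the initial value of $|a^Tb|$ to be at least the largest zero of $P_k$, and this zero tends to one. ■
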